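# The Bundle Method Converges No Faster Under Sharp Growth Than Under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sharp growth bound makes the proximal point method terminate finitely and Polyak's subgradient method converge linearly. We ask what it does for the bundle method with a constant proximal parameter, and find that the dependence on the accuracy stays at $1/\epsilon$. With cut aggregation this holds function by function: on every strictly convex sharp objective, every run that does not land exactly on the minimizer has error of order exactly $1/k$. Keeping every cut does not help in the worst case. We also determine the worst-case complexity of cut aggregation under Hölder growth, up to constant factors for every exponent other than $4/3$. These bounds, and the general $1/\epsilon^3$ bound that they lift to, are attained in dimension at most three.

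## 1 Introduction

Growth bounds are the usual explanation for fast convergence in nonsmooth optimization. Consider minimizing a convex $F\colon\mathbb R^n\to\mathbb R$ with minimizer $x^*$ and minimum value $F^*$. We say $F$ has Hölder growth with exponent $p\ge1$ and coefficient $\alpha>0$ if
$$F(x)\ge F^*+\alpha\|x-x^*\|^p. \tag{1}$$
The cases $p=2$ and $p=1$ are quadratic and sharp growth.

Grimmer [6] showed that a method's rate under sharp growth implies rates under every larger exponent and in general. His table of rates for the proximal point, subgradient and bundle methods has one empty cell: the bundle method under sharp growth. The other two methods improve dramatically in that column. For the bundle method, later work [3, 7] supplied only an $O(1/\epsilon)$ upper bound. Is this a weakness of the analysis, or is the method unable to use sharpness?

We show that the method is responsible. The table counts iterations to reach accuracy $\epsilon$ from distance $D$, with the Lipschitz constant and proximal parameter set to one.

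| | General Rate | Quadratic Growth Rate | Sharp Growth Rate |
|---|---|---|---|
| Oracle lower bounds [13, 16] | $\Omega(D^2/\epsilon^2)$ | $\Omega(1/\alpha\epsilon)$ | $\Omega(\log(1/\epsilon)/\alpha^2)$ |
| Bundle upper bounds [3, 4, 7, 9] | $O(D^4/\epsilon^3)$ | $O(1/\alpha^2\epsilon)$ | $O(1/\epsilon+(F(x_0)-F^*)/\alpha^4)$ |
| Cut aggregation (this paper) | $\Theta(D^4/\epsilon^3)$ | $\Theta(1/\alpha^2\epsilon)$ | $\Theta(1/\epsilon+D/\alpha^3)$ |

Both terms in the last cell matter. The first rules out linear convergence. The second does not involve $\epsilon$, but the lifting substitution $\alpha=\epsilon/D$ of [6] turns it into the exact general rate.

### 1.1 Defining the Bundle Method

Fix $\rho>0$ and $\beta\in(0,1)$. The method produces centers $x_k$ and trial points $z_k$, starting from $z_0=x_0$. At each trial point it selects any $g_k\in\partial F(z_k)$ and forms the cut $c_k(x)=F(z_k)+\langle g_k,x-z_k\rangle$. Given a model $\widetilde F^k$, with $\widetilde F^0=c_0$, the point $z_{k+1}$ solves
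$$\min_x\ \widetilde F^k(x)+\frac\rho2\|x-x_k\|^2. \tag{2}$$
The method takes a *descent step* $x_{k+1}=z_{k+1}$ if
$$F(z_{k+1})\le(1-\beta)F(x_k)+\beta\widetilde F^k(z_{k+1}), \tag{3}$$
and a *null step* $x_{k+1}=x_k$ otherwise. We use no stopping criterion. The aggregate slope and aggregate cut are
$$s_{k+1}=\rho(x_k-z_{k+1}),\qquad \ell_{k+1}(x)=\widetilde F^k(z_{k+1})+\langle s_{k+1},x-z_{k+1}\rangle.$$

As in [4, 6], there are two variations.

- **Cut aggregation** uses $\widetilde F^k=\max\{\ell_k,c_k\}$.
- **Multiple cuts** uses the maximum of a set of past cuts. The set must contain $c_k$ and the cuts of the previous model that are active at $z_k$.

In both, $\ell_k$ is a convex combination of past cuts and $\max\{\ell_k,c_k\}\le\widetilde F^k\le F$.

Our arguments use two elementary tools. For $k\ge1$, let $\hat z_k=x_k-s_k/\rho$. This equals $z_k$ after a null step and $2x_k-x_{k-1}$ after a descent step.

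**Lemma 1.1 (The Two-Cut Step).** *The minimum value of $(1-\lambda)\ell_k+\lambda c_k+\frac\rho2\|\cdot-x_k\|^2$ exceeds its value for $\lambda=0$ by*
$$\lambda(c_k-\ell_k)(\hat z_k)-\frac{\lambda^2}{2\rho}\|g_k-s_k\|^2. \tag{4}$$
*With cut aggregation and $g_k\ne s_k$, we have*
$$\ell_{k+1}=(1-\lambda_k)\ell_k+\lambda_kc_k,\qquad z_{k+1}=\hat z_k-\lambda_k(g_k-s_k)/\rho,$$
*where $\lambda_k$ is the point of $[0,1]$ nearest to $\rho(c_k-\ell_k)(\hat z_k)/\|g_k-s_k\|^2$. If $\lambda_k<1$, then $z_{k+1}$ is the projection of $\hat z_k$ onto $\{c_k\le\ell_k\}$. If also $\lambda_k>0$, then $c_k$, $\ell_k$ and $\ell_{k+1}$ agree at $z_{k+1}$.*

*Proof.* Up to a constant, $\ell_k+\frac\rho2\|\cdot-x_k\|^2$ equals $\frac\rho2\|\cdot-\hat z_k\|^2$. Adding $\lambda(c_k-\ell_k)$ and minimizing gives (4). The dual of (2) maximizes (4) over $[0,1]$, which gives the remaining claims. ∎

The second tool is the auxiliary function of [6], used here to transfer lower bounds.

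**Lemma 1.2 (Lifting a Run).** *Suppose a run on $F$ has $F(z_k)>F^*+\alpha\|z_k-x^*\|^p$ for all $k\le T$. Then $z_0,\dots,z_T$ also begin a run on $G=\max\{F,\ F^*+\alpha\|\cdot-x^*\|^p\}$, which satisfies (1) and has minimum value $F^*$.*

*Proof.* The two functions agree near each of these points and at $x^*$. ∎

We also use scaling. Multiplying the points of a run on $F$ with parameter $\rho$ by $r>0$ gives a run on $AF(\cdot/r)$ with parameter $\rho A/r^2$, for any $A>0$.

### 1.2 Completing the Table

Our first theorem describes cut aggregation on an arbitrary sharp function.

**Theorem 1.3 (Every Sharp Function).** *Let $F$ be convex and satisfy (1) with $p=1$, and put $L_*=\max\{\|g\|: g\in\partial F(x^*)\}$. Any run with cut aggregation in which no trial point equals $x^*$ behaves in one of two ways.*

*(i) For all large $k$, $\ell_k(x^*)=F^*$, and $F(x_k)-F^*=O(\kappa^k)$ for some $\kappa<1$.*

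*(ii) For all large $k$, $\ell_k(x^*)<F^*$, and*
$$\frac{\alpha^3}{2\rho L_*}\le\liminf_{k\to\infty}k\,(F(x_k)-F^*)\le\limsup_{k\to\infty}k\,(F(x_k)-F^*)<\infty.$$

A cut taken at $z$ can be exact at $x^*$ only if $F$ is affine on $[x^*,z]$. Strictly convex functions therefore always fall under (ii), whatever the starting point, parameters and subgradients. Norms fall under (i). In particular, the method converges at least linearly on $|x|$, but like $1/k$ on $|x|+x^2/2$.

For the worst case, let $K$ be the supremum of the first $k$ with $F(x_k)-F^*\le\epsilon$. It is taken over all convex $F$ satisfying (1) and all runs with $\|x_0-x^*\|\le D$ and $\sup_k\|g_k\|\le L$.

**Theorem 1.4 (Worst Case With Cut Aggregation).** *Fix $\beta\in(0,1)$ and $p\ge1$. There is $c>0$ such that whenever*
$$D\ge L/\rho,\qquad \alpha D^{p-1}\le cL,\qquad \epsilon\le\min\{cL^2/\rho,\ \alpha D^p\},$$
*the method with cut aggregation has*
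$$K=\Theta\Big(\frac{L^2}{\rho\epsilon}+\rho L^2Q\Big),\qquad Q=\begin{cases}D^{4-3p}/\alpha^3&\text{if }p<4/3,\\ \alpha^{-4/p}\epsilon^{4/p-3}&\text{if }p>4/3.\end{cases}$$
*For $p=4/3$, the lower bound holds with $Q=\alpha^{-3}$ and the upper bound with $Q=\alpha^{-3}(1+\log(\alpha D^p/\epsilon))$.*

*If (1) and the conditions involving $\alpha$ are dropped, then $K=\Theta(\rho L^2D^4/\epsilon^3)$. The constants depend only on $\beta$ and $p$, and every lower bound is attained in dimension at most three.*

The slow rate in Theorem 1.3 comes from old, inexact cuts that the aggregate cannot shed. One might hope that storing the cuts separately restores linear convergence. In the worst case it does not.

**Theorem 1.5 (Keeping Every Cut).** *There is an absolute constant $c>0$ with the following property. For any $\rho,L>0$ and $\epsilon\le cL^2/\rho$, there are an $L$-Lipschitz convex $F$ satisfying (1) with $p=1$ and $\alpha=L/40$, and a point $x_0$ with $F(x_0)-F^*=2\epsilon$, from which the method that keeps all cuts begins with at least $cL^2/\rho\epsilon$ null steps, for every $\beta$.*

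**On the Scope of These Results.** The functions in Theorems 1.4 and 1.5 depend on the problem parameters, and the dimension in Theorem 1.5 grows like $L^2/\rho\epsilon$. For multiple cuts we prove only the first term of the lower bound, and only for the admissible rule that discards nothing.

**Relation to Earlier Work.** The general upper bound is due to Kiwiel [9], and the first bound under quadratic growth to Du and Ruszczyński [4]. Díaz and Grimmer [3] obtained the powers of $\epsilon$ in Theorem 1.4 as upper bounds. Section 2 is their argument, with the dependence on $D$ tracked. Liao and Zheng [11] recently improved the dependence on $\beta$ in the $O(1/\epsilon^3)$ bound. Our contributions are the lower bounds and Theorem 1.3.

Faster rates are known when $\rho$ varies [3] or the descent test is changed [10]. Lin and Zhang [12] study linear convergence of bundle methods on piecewise smooth functions. The example $|x|+x^2/2$ shows that no such guarantee holds for the two-cut method above.

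Null steps are dual to Frank–Wolfe steps [1, 5]. In that light, Theorem 1.3(ii) is a relative of the zigzagging theorem of Canon and Cullum [2], and part (i) of the linear rate of Guélat and Marcotte [8]. Those results concern one fixed problem, and the Canon–Cullum bound is $k^{-1-\delta}$ for infinitely many $k$. Here the center moves, and we bound the primal error at every large $k$. Theorem 1.5 is in the spirit of the classical bad example for Kelley's method [14, §3.3.2], which has neither a proximal term nor sharp growth.

Section 2 proves the upper bounds. Sections 3, 4 and 5 then treat the three theorems in turn.

## 2 Upper Bounds for Both Variations

Write $\Delta_k=F(x_k)-F^*$. Let $\delta_k$ be $F(x_k)$ minus the optimal value of (2), and let $v_k=F(x_k)-\widetilde F^k(z_{k+1})$. Since $\ell_{k+1}(x_k)\le F(x_k)$,
$$\|s_{k+1}\|^2/2\rho\le\delta_k\le v_k. \tag{5}$$
A descent step lowers $\Delta_k$ by at least $\beta v_k$. Restricting (2) to the segment $[x_k,x^*]$ gives
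$$\delta_k\ge\min\Big\{\frac{\Delta_k}2,\ \frac{\Delta_k^2}{2\rho\|x_k-x^*\|^2}\Big\}. \tag{6}$$

**Lemma 2.1.** *Null steps do not increase $\delta_k$. If all $\|g_k\|\le L$ and $\delta_k\ge\delta$ throughout the iterations at one center, then there are at most $9L^2/((1-\beta)^2\rho\delta)$ such iterations.*

*Proof.* The first claim is Lemma 1.1 with $\lambda=0$. The first model at a center includes the cut at that center, so $\delta_k\le L^2/2\rho$. After a null step, $(c_{k+1}-\ell_{k+1})(z_{k+1})>(1-\beta)\delta_k$. Taking $\lambda=\rho(1-\beta)\delta_k/4L^2\le1$ in (4) gives
$$\delta_{k+1}\le\delta_k-\frac{\rho(1-\beta)^2}{8L^2}\delta_k^2.$$
So each null step raises $1/\delta_k$ by at least $\rho(1-\beta)^2/8L^2$. The final descent step is covered by $1\le L^2/2\rho\delta$. ∎

**Proposition 2.2.** *The upper bounds of Theorem 1.4 hold for both variations.*

*Proof.* At a descent step, $\langle s_{k+1},x_{k+1}-x^*\rangle\ge\ell_{k+1}(x_{k+1})-F^*\ge-v_k$. Hence $\|x_k-x^*\|^2$ grows by at most $2v_k/\rho$. Summing, and using $\Delta_0\le LD\le\rho D^2$,
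$$\|x_k-x^*\|^2\le(1+2/\beta)D^2. \tag{7}$$

Consider the centers with $\Delta<\Delta_k\le2\Delta$. They lie within distance
$$R=\min\{\sqrt{1+2/\beta}\,D,\ (2\Delta/\alpha)^{1/p}\}$$
of $x^*$, where the second entry is omitted if there is no growth bound. By (6), they have $\delta_k\ge\delta:=\min\{\Delta/2,\Delta^2/2\rho R^2\}$. So there are at most $2\Delta/\beta\delta$ of them. By Lemma 2.1, they account for
$$O\Big(\frac{L^2\Delta}{\rho\delta^2}\Big)=O\Big(\frac{L^2}{\rho\Delta}+\frac{\rho L^2R^4}{\Delta^3}\Big)$$
iterations. Summing over $\Delta=\epsilon,2\epsilon,4\epsilon,\dots$, with the sum split at $\alpha D^p$, gives each stated bound. ∎

## 3 Application to Individual Sharp Functions

We now prove Theorem 1.3. Translate so that $x^*=0$ and $F^*=0$. Call $k$ a *descent index* if $z_k$ was accepted as a center, and a *null index* otherwise. Constants $C$ may depend on the run. Define the errors of the two cuts at the minimizer by
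$$e_k=-\ell_k(0)\ge0,\qquad e_k'=-c_k(0)\ge0.$$

**Verifying That the Weights Vanish.** The centers lie in a bounded sublevel set. Hence $\delta_k$ is bounded, and by (5) so are the trial points and their subgradients. Proposition 2.2 then gives $\Delta_k\to0$. Since no center is $0$, there are infinitely many descent steps. After each of them,
$$\delta_{k+1}\le F(x_{k+1})-\ell_{k+1}(x_{k+1})+\frac{\|s_{k+1}\|^2}{2\rho}\le2v_k\le\frac{2\Delta_k}\beta.$$
Thus $\delta_k\to0$, and so $s_k\to0$ and $z_k\to0$.

Sharpness gives $\|g_k\|\ge\alpha$, so $n_k=\|g_k-s_k\|$ satisfies $\alpha-o(1)\le n_k\le L_*+o(1)$. Since $\lambda_kn_k=\|s_{k+1}-s_k\|$, we get $\lambda_k\to0$. From now on $k$ is large. By Lemma 1.1,
$$e_{k+1}=(1-\lambda_k)e_k+\lambda_ke_k', \tag{8}$$
and $z_{k+1}$ is the projection of $\hat z_k$ onto
$$H_k=\{x:\langle g_k-s_k,x\rangle\le e_k'-e_k\}.$$
By (8), the sequence $e_k$ is either eventually zero or eventually positive.

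**Verifying That the Iterates Follow the Aggregate Error.** A null step resembles Polyak's step [15] with the minimum value underestimated by $e_k$. At a null index, put $\varphi_k=F(z_k)-\langle s_k,z_k\rangle\ge\alpha\|z_k\|/2$. Then $(c_k-\ell_k)(z_k)=\varphi_k+e_k$ and $\langle g_k-s_k,z_k\rangle\ge\varphi_k$. Therefore
$$\lambda_k=\frac{\rho(\varphi_k+e_k)}{n_k^2},\qquad \|z_{k+1}\|^2\le\|z_k\|^2-\frac{\varphi_k^2-e_k^2}{n_k^2}. \tag{9}$$
From (9) and the failure of (3), there is $\theta\in(0,1)$ such that null indices satisfy
$$\|z_{k+1}\|\le\theta^2\|z_k\|+Ce_k,\qquad \Delta_{k-1}\le C(\|z_k\|+e_k). \tag{10}$$

At a descent index, $\|\hat z_k\|\le3\Delta_{k-1}/\alpha$ and $\operatorname{dist}(0,H_k)\le e_k/n_k$. Also, (6) and sharpness give $\delta_{k-1}\ge\Delta_{k-1}/2$. So descent indices satisfy
$$\|z_{k+1}\|\le C(\Delta_{k-1}+e_k),\qquad\Delta_k\le(1-\beta/2)\Delta_{k-1}. \tag{11}$$

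**Lemma 3.1.** *There is $\kappa<1$ with the following property. If a positive sequence satisfies $E_k\ge e_k$ and $E_{k+1}\ge\kappa E_k$ for all large $k$, then $\|z_k\|+\Delta_{k-1}=O(E_k)$.*

*Proof.* Take $\kappa\in[\theta,1)$. The constants below do not depend on this choice. Put $a_k=\|z_k\|/E_k$ and $f_k=\Delta_{k-1}/E_k$, and let $i<j$ be consecutive descent indices. The first inequalities in (10) and (11) give
$$a_k\le C\theta^{k-i}f_i+C\qquad(i<k\le j). \tag{12}$$
If $j-i\ge2$, the second inequality in (10), at index $j-1$, yields $f_j\le C\theta^{j-i}f_i+C$. Fix $M\ge2$ for which this reads $f_j\le f_i/2+C$ whenever $j-i\ge M$.

If instead $j-i<M$, then (11) gives $f_j\le(1-\beta/2)\kappa^{-M}f_i$. For $\kappa$ close enough to one, both cases give $f_j\le(1-\beta/4)f_i+C$. So $f_k$ is bounded along descent indices. Then (12) bounds every $a_k$, and (10) bounds the remaining $f_k$. ∎

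If $e_k$ is eventually zero, taking $E_k=\kappa^k$ proves (i).

**Verifying the Rate in (ii).** Suppose $e_k$ is eventually positive. By (8), we may take $E_k=e_k$ in Lemma 3.1. Thus $\|z_k\|$, $\Delta_{k-1}$ and $\|s_k\|$ are all $O(e_k)$.

A convex function on $\mathbb R^n$ with $F(0)=0$ has $F(x)=F'(0;x)+o(\|x\|)$. Since $c_k(2z_k)\le F(2z_k)$,
$$e_k'\le F(2z_k)-2F(z_k)=o(\|z_k\|)=o(e_k).$$
So (8) becomes $e_{k+1}=(1-(1+o(1))\lambda_k)e_k$. It follows that $\lambda_k=\|s_{k+1}-s_k\|/n_k=O(e_k)$ and
$$\frac1{e_{k+1}}-\frac1{e_k}=\frac{\lambda_k}{e_k}+o(1)=O(1). \tag{13}$$
Moreover, $z_{k+1}\in H_k$ forces $\|z_{k+1}\|\ge(e_k-e_k')/n_k$. Hence
$$F(z_{k+1})\ge(\alpha/L_*-o(1))\,e_k. \tag{14}$$
Each center $x_k$ is some $z_j$ with $j\le k$, so (13) and (14) give $\Delta_k=\Omega(1/k)$. By (11), only $O(\log k)$ of the first $k$ indices are descent indices.

At a null index, put $\psi_k=\varphi_k/e_k\ge0$. Then (9) gives $\lambda_k/e_k=\rho(1+\psi_k)/n_k^2$ and $(\psi_k^2-1)/n_k^2\le a_k^2-a_{k+1}^2+o(1)$. Using $1+\psi\le2+(\psi^2-1)/2$ in (13),
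$$\frac{\rho}{L_*^2}-o(1)\le\frac1{e_{k+1}}-\frac1{e_k}\le\frac{2\rho}{\alpha^2}+\frac\rho2(a_k^2-a_{k+1}^2)+o(1).$$
At descent indices these bounds hold up to an error of $O(1)$. Summing and dividing by $k$,
$$\frac{\alpha^2}{2\rho}\le\liminf ke_k\le\limsup ke_k\le\frac{L_*^2}\rho.$$
The lower bound in (ii) now follows from (14), and the upper bound from $\Delta_{k-1}=O(e_k)$. ∎

## 4 Application to the Worst Case With Cut Aggregation

Each term of the lower bound in Theorem 1.4 comes from a small polyhedral function. We first take $\rho=1$ and rescale at the end.

### 4.1 The First Term, in One Dimension

**Lemma 4.1.** *Let $F(x)=\max\{|x|,\ 2|x|-1/4\}$ and $x_0=\eta\in(0,1/12)$. Then $\eta<|z_k|\le1$ and $x_k=x_0$ for all $k\ge1$ with $5k+2<1/\eta$.*

*Proof.* Any trial point with $|z_k|>\eta$ is rejected. We have $c_0(x)=x$, $z_1=\eta-1$ and $c_1(x)=-2x-1/4$. Lemma 1.1 gives $z_2=\ell_2(z_2)=-1/12$.

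Suppose $r=|z_k|=-\ell_k(z_k)$ lies in $(\eta,1/12]$. Then $c_k(x)=\operatorname{sign}(z_k)x$, and $|g_k-s_k|=1+r\pm\eta\in(1,1+2r]$. Hence $0<\lambda_k<1$, and the trial point moves across the origin by $2r/|g_k-s_k|$. Thus $r'=|z_{k+1}|=-\ell_{k+1}(z_{k+1})$ satisfies
$$r\,\frac{1-2r}{1+2r}\le r'<r.$$
So $1/r'\le1/r+5$, and induction gives $|z_k|\ge1/(5k+2)$. ∎

### 4.2 The Second Term, in Three Dimensions

The next function is a long valley in which the centers cross from side to side. Before each crossing, the aggregate is replaced outright by a single cut. This erases the work of the preceding null steps and makes the motion across the valley exactly periodic.

Define $\sigma>0$ by $(1-\beta)(\sigma^2+4)=17/4$. For $\Lambda>0$, let
$$F(t,w,y)=\sigma|t|+h(w,\Lambda y),\qquad h(w,Y)=\max\Big\{2|w|+2,\ \ 11|w|-\tfrac{29}2,\ \ 8|w|-13+|Y|\Big\}.$$
The origin is a minimizer, with $F^*=2$.

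**Lemma 4.2.** *There are absolute constants $\Lambda_0,c_0>0$ with the following property. For $\Lambda\ge\Lambda_0$ and any integer $J\ge2$, some run from $x_0=(2J\sigma,-1,9/\Lambda)$ has*
$$F(z_k)-F^*>J\sigma^2\quad\text{and}\quad\|z_k\|\le2J\sigma+4\qquad\text{for all }k\le c_0J\Lambda^2.$$

*Proof.* While $t>0$, every cut has the form $\sigma t$ plus an affine function of $(w,y)$. So each trial point lies $\sigma$ below its center in the $t$ coordinate, and we suppress the term $\sigma t$. We describe points by $(w,Y)$ with $Y=\Lambda y$, but compute gradients in $(w,y)$. Let $m$ denote the model's value at the trial point.

Every center will have $h=4$, so the descent test (3) reads
$$h(w,Y)-\beta m\le17/4. \tag{15}$$
At $(\pm1,9)$ the first and third pieces of $h$ are both active. We select the first piece at $x_0$ and the third at every later center.

The first cut is $2-2w$. It leads to the trial point $(1,9)$ with $m=0$, which is accepted. We claim that from center $(1,9)$ and aggregate $2-2w$, the method takes $\Theta(\Lambda^2)$ null steps and then reaches center $(-1,9)$ with aggregate $2+2w$.

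*The slow stage.* At the center the new cut is $8w-13+Y$ and $\hat z=(3,9)$, so $\lambda=24/(100+\Lambda^2)$. As long as only the cuts $8w-13\pm Y$ are added, the aggregate has the form
$$(1-\tau)(2-2w)+\tau(8w-13)+\nu Y,\qquad|\nu|\le\tau.$$
The corresponding trial point has $w=3-10\tau$ and $Y=9-\Lambda^2\nu$. There,
$$m=8w-13-\gamma(w)+\nu Y,\qquad\text{where }\gamma(w)=(w+7)(w-\tfrac32).$$

Suppose that $w\in[1.9,3]$ and the last weight lay in $(0,1)$. The last cut then equals $m$ at the trial point, so $(\pm1-\nu)Y=-\gamma(w)$. Since $|\nu|\le0.11$ and $3\le\gamma(w)\le15$, we get $|Y|\le17$, and hence $\nu=O(\Lambda^{-2})$. Up to errors of $O(\Lambda^{-2})$,
$$|Y|=\gamma(w),\qquad m=-w^2+\tfrac52w-\tfrac52<-1,$$
and the third piece of $h$ exceeds the second by $(w-2)(w+\frac92)$. The second piece exceeds both $6$ and the first piece. So (15) fails and the step is null.

If the third piece is active, we select it. Its cut exceeds $m$ by $2\gamma(w)+O(\Lambda^{-2})$, and $\|g-s\|=\Theta(\Lambda)$. So the next weight is $\Theta(\Lambda^{-2})$, and $w$ decreases by $\Theta(\Lambda^{-2})$. This case requires $w\ge2-O(\Lambda^{-2})$, so our supposition persists.

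The second piece takes over only when $w\le2+O(\Lambda^{-2})$. The stage therefore lasts $\Theta(\Lambda^2)$ iterations. It ends with
$$w=2,\qquad|Y|=\tfrac92,\qquad m=-\tfrac32,\qquad s_w=-1$$
up to $O(\Lambda^{-2})$, and with $s_y=O(\Lambda^{-1})$. The next two steps inherit errors of $O(\Lambda^{-2})$, which do not affect their strict inequalities.

*One intermediate step.* The new cut $11w-\frac{29}2$ exceeds $m$ by $9$, so $\lambda=9/12^2=1/16$. The next trial point has
$$w=\tfrac54,\qquad |Y|\le\tfrac{15}{16}\cdot\tfrac92+\tfrac9{16}<5,\qquad m=-\tfrac34,\qquad s_w=-\tfrac14.$$
The three pieces of $h$ there equal $\frac92$, $-\frac34$ and less than $2$. So (15) fails again.

*The reset.* The new cut $2+2w$ exceeds $m$ by $\frac{21}4$, while $\|g-s\|^2=\frac{81}{16}<\frac{21}4$. Hence $\lambda=1$ exactly. The aggregate becomes exactly $2+2w$, and the trial point is exactly $(-1,9)$. It has $h=4$ and $m=0$, so it is accepted. This proves the claim.

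By the symmetry $w\mapsto-w$, the cycle repeats. Through the first $J-1$ cycles, all trial points have $J\sigma\le t\le2J\sigma$, $|w|\le3$, $|y|\le1$ and $h\ge4$. The lemma follows. ∎

### 4.3 Lifting the Examples

*Proof of Theorem 1.4.* By Proposition 2.2, only the lower bounds remain. We rescale each example to $\rho r^2F(\cdot/r)$.

In Lemma 4.1, take $r=L/2\rho$ and $\eta=8\rho\epsilon/L^2$. The scaled function is $L$-Lipschitz and at least $L|x|/2$. Its center has gap $2\epsilon$ for $\Omega(L^2/\rho\epsilon)$ iterations, and its trial points satisfy $0<|z_k|\le D$. Since $\alpha D^{p-1}<L/2$, Lemma 1.2 applies. This gives $K=\Omega(L^2/\rho\epsilon)$.

Next, let $R,\Delta>0$ satisfy $\Delta\le c'\min\{LR,\rho R^2\}$, where $c'$ is small and depends only on $\beta$. In Lemma 4.2, take
$$r=\frac{4\Delta}{\rho\sigma R},\qquad J=\Big\lceil\frac{\rho R^2}{16\Delta}\Big\rceil,\qquad\Lambda=\frac{\sigma LR}{8\Delta}.$$
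The scaled function has Lipschitz constant at most $2\rho r\Lambda=L$. Its trial points have gap greater than $\Delta$ and norm at most $R$ for
$$\Omega(\rho L^2R^4/\Delta^3) \tag{16}$$
iterations. Choosing $R=D$ and $\Delta=\epsilon$ proves the bound without growth.

Under (1), choose $\Delta=\alpha D^p$ if $p\le4/3$ and $\Delta=\epsilon$ otherwise. Set $R=(\Delta/\alpha)^{1/p}\le D$. Then $R^4/\Delta^3=Q$ and $\Delta\le cLR$. If $\Delta\le c'\rho R^2$, Lemma 1.2 transfers (16) to a function satisfying (1). If not, $\rho L^2Q=O(L^2/\rho\epsilon)$ and the first bound suffices.

It remains to check that the lifted runs keep $\|g_k\|\le L$ after the iterations described above. By (7) and $\|z_{k+1}-x_k\|\le L/\rho$, induction keeps all trial points within $O(D)$ of $x^*$. On that ball, the lifted function is $L$-Lipschitz once $c$ is small. ∎

## 5 Application to the Method With Multiple Cuts

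We finally prove Theorem 1.5. Two nearly opposite cuts average to an almost flat floor under the model. When $\rho$ is small, a tilt of size $O(\rho)$ in this floor can steer the trial point to any chosen nearby target. Our function builds a new floor every three iterations, each only $O(\rho)$ higher than the last.

**The Function.** Let $\rho$ be small and $N=\lfloor10^{-4}/\rho\rfloor$. Take orthonormal vectors $u_j,u_j'$ for $0\le j\le N+1$, and set
$$x_0=2u_0,\qquad q_j=8u_{j+1}+24u_{j+1}',\qquad m_j=-1+5000\rho j.$$
Let $F$ be the maximum of $\|x\|/20$ and the affine functions
$$\begin{aligned}
a_j(x)&=m_j+\langle u_j,x\rangle &&(0\le j\le N),\\
b_j(x)&=m_j-\langle u_j,x\rangle+2\rho\langle x_0-q_j,\,x-q_j\rangle&&(0\le j\le N),\\
d_j(x)&=m_{j-1}+\tfrac18\langle u_j+u_j',x\rangle&&(1\le j\le N).
\end{aligned}$$
Since $-1\le m_j\le-\frac12$, these are all negative at the origin for small $\rho$. So $F$ is $2$-Lipschitz, has $F(0)=0$ and $F(x_0)=1$, and is sharp with $\alpha=1/20$. Every trial point below will have value greater than $1$, so the center stays at $x_0$.

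**Verifying the First Two Steps.** The first cut is $a_0$, so $z_1=x_0-u_0/\rho$. There $b_0=1/\rho+O(1)$ is the only active piece. The model then consists of $a_0$ and $b_0$.

**Verifying One Cycle.** Suppose the model consists of all the affine pieces with index at most $j<N$. We show that the next three iterations add $a_{j+1}$, $d_{j+1}$ and $b_{j+1}$, in that order.

At $q_j$, both $a_j$ and $b_j$ equal $m_j$, and their gradients average to $\rho(x_0-q_j)$. Every other cut in the model is at most $m_{j-1}+1280\rho<m_j$ there. So $q_j$ solves (2). The only active piece of $F$ at $q_j$ is $a_{j+1}$, with value at least $7$.

For the next two iterations, let $c$ be first $a_{j+1}$ and then $d_{j+1}$, and let $g$ be its gradient. Give $b_j$, $a_j$ and $c$ the weights
$$\omega=\tfrac12\big(1-\rho(\mu-\xi)\big),\qquad\omega-\rho\xi,\qquad\rho\mu,$$
which sum to one for any reals $\xi,\mu$. The weighted gradient equals $\rho(x_0-z)$ at
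$$z=q_j+\xi u_j-\mu g+\rho(\mu-\xi)(x_0-q_j).$$

The equations $a_j(z)=b_j(z)=c(z)$ form a linear system in $(\xi,\mu)$. Its coefficients are polynomials in $\rho$ that depend on $j$ only through whether $j=0$. At $\rho=0$ it is the nonsingular system
$$\xi=-\xi=\langle g,q_j\rangle-\mu\|g\|^2.$$
So for small $\rho$, uniformly in $j$, it has a solution with $\xi=O(\rho)$ and
$$\begin{aligned}
\mu&=8+O(\rho), & z&=24u_{j+1}'+O(\rho) &&\text{if }c=a_{j+1},\\
\mu&=128+O(\rho), & z&=8(u_{j+1}'-u_{j+1})+O(\rho) &&\text{if }c=d_{j+1}.
\end{aligned}$$
All three weights are positive.

To conclude that $z$ solves (2), we check that the other cuts in the model are lower at $z$. The vectors $z$, $q_i$ and $x_0-q_i$ have norm at most $26$, so $|\langle x_0-q_i,z-q_i\rangle|\le1352$. Averaging $a_j$ and $b_j$ shows that the common value of the three cuts is at least $m_j-1352\rho$. Subtracting them shows $|\langle u_j,z\rangle|\le1352\rho$.

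Every other coordinate of $z$ with index at most $j$ vanishes, except possibly the $u_0$ coordinate, which has size at most $260\rho$. So every other cut with index at most $j$ has value at most
$$m_{j-1}+(260+2704)\rho<m_j-1352\rho.$$
In the second case the model also contains $a_{j+1}$, whose value $m_j-8+O(\rho)$ is lower too. Thus $z$ is the next trial point in both cases.

At the first of these two points, the only active piece of $F$ is $d_{j+1}$. Its value is at least $2-O(\rho)$, against $1.2+O(\rho)$ for the norm. At the second, the only active piece is $b_{j+1}$, with value at least $7-O(\rho)$. This completes the cycle.

**Rescaling.** We have shown that for any sufficiently small proximal parameter $\rho'$, the run begins with at least $3\lfloor10^{-4}/\rho'\rfloor$ null steps. Given $\rho$, $L$ and $\epsilon$, build $F$ for $\rho'=8\rho\epsilon/L^2$ and rescale it to $2\epsilon F(Lx/4\epsilon)$. This function is $L$-Lipschitz, is sharp with $\alpha=L/40$, and has initial gap $2\epsilon$. Its run with parameter $\rho$ begins with $\Omega(L^2/\rho\epsilon)$ null steps. ∎
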